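\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{How to Analyze Tree-Search Policy Iteration with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree search of depth $h$ produces a policy together with values from which its evaluation can start. \citet{efroni2019} showed that policy iteration built on these values converges at rate $\gamma^h$, up to an explicit error, even if evaluation is partial and both stages are noisy. Their proof passes to a second process with shifted noise and shows by induction that it satisfies a consistency condition. Here, we give a short proof that needs neither step. We attach one number to each value-policy pair: its optimality gap plus its Bellman residual divided by $1-\gamma$, both measured one-sidedly. Evaluation never increases this number, and the search multiplies it by at most $\gamma^h$, up to the noise. The full theorem follows for the $m$-return and the $\lambda$-return at once, with a transient term that is smaller by a factor of $\gamma^{h-1}$.
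\end{abstract}

\section{Introduction}

Many Reinforcement Learning algorithms are forms of Policy Iteration (PI) in which each policy is evaluated only partially. Such schemes are harder to analyze than Value Iteration or exact PI, because their update is in general not a contraction and their values need not increase \citep{scherrer2012}.

\citet{efroni2019} combined partial evaluation with $h$-step lookahead in two algorithms, $hm$-PI and $h\lambda$-PI. Their main result, Theorem~4 there, bounds the loss of every policy these algorithms generate, from any initial value and under noise in both stages. Its proof restores monotonicity. The initial value and each evaluation error are shifted by constants, chosen so that every iterate has a property called \emph{$h$-greedy consistency}. Most of the work goes into showing that this property is preserved.

In this work, we show that monotonicity need not be restored. An evaluation step can move the value away from the optimum, but by no more than the Bellman residual $b$. The same step reduces the residual to at most $\gamma b$. Thus, if the residual is given the weight $1/(1-\gamma)$, its decrease pays for the increase of the gap. The weighted sum is a potential that obeys a single scalar recursion, and the solution of this recursion is the desired bound.

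Our contribution is the proof; the algorithms are unchanged. The proof consists of two lemmas of a few lines each, and relies only on the textbook facts listed in Section~\ref{sec:prelim}. In Section~\ref{sec:related} we compare it with earlier arguments and credit its ingredients.

\section{Preliminaries}\label{sec:prelim}

We consider a Markov Decision Process with finite state space $\mathcal S$, finite action space, and discount factor $\gamma\in(0,1)$. A stationary, possibly stochastic, policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$ and value $v^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. The optimal value is $v^*$, and the Bellman operators on $\mathbb R^{|\mathcal S|}$ are
\[
T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v .
\]
Inequalities between vectors, and the addition of a scalar to a vector, are component-wise. We use the standard facts that $T^\pi v\le Tv$, $Tv^*=v^*$, $T^\pi v^\pi=v^\pi\le v^*$, and $(T^\pi)^nv\to v^\pi$ for every $v$ \citep{puterman1994}.

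We write $\max x$ for the largest entry of a vector $x$. It may be negative, and it is a subadditive, convex function of $x$. Each $F\in\{T,T^\pi\}$ is monotone and satisfies $F(x+c)=Fx+\gamma c$ for all $c\in\mathbb R$. Applying $F$ to $x\le y+\max(x-y)$ therefore gives the one-sided contraction
\begin{equation}\label{eq:contraction}
\max(Fx-Fy)\le\gamma\max(x-y).
\end{equation}

Partial evaluation uses either the $m$-return $(T^\pi)^mv$, with an integer $m\ge1$, or the $\lambda$-return $T^\pi_\lambda v=v+(I-\gamma\lambda P^\pi)^{-1}(T^\pi v-v)$, with $\lambda\in[0,1]$. Equivalently,
\begin{equation}\label{eq:lambda}
T^\pi_\lambda v=(1-\lambda)\sum_{j=0}^\infty\lambda^j(T^\pi)^{j+1}v\quad\text{for }\lambda<1,
\qquad T^\pi_1v=v^\pi .
\end{equation}

\section{The Algorithms $hm$-PI and $h\lambda$-PI}

Fix an integer $h\ge1$. A depth-$h$ search with $v$ at its leaves computes $T^{h-1}v$ at the children of the root. If it selects the policy $\pi$, the value at the root is $T^\pi T^{h-1}v$. The algorithms of \citet{efroni2019} start from an arbitrary $v_0$. At iteration $k\ge0$, they select any policy $\pi_{k+1}$ that is $h$-greedy up to an error $\delta_{k+1}\in\mathbb R_+^{|\mathcal S|}$, meaning that
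\begin{equation}\label{eq:greedy}
T^{\pi_{k+1}}T^{h-1}v_k\ge T^hv_k-\delta_{k+1}.
\end{equation}
They then evaluate it, starting from $T^{h-1}v_k$, with an error $\epsilon_k\in\mathbb R^{|\mathcal S|}$:
\begin{equation}\label{eq:update}
v_{k+1}=
\begin{cases}
(T^{\pi_{k+1}})^m\,T^{h-1}v_k+\epsilon_k & \text{in $hm$-PI},\\[2pt]
T^{\pi_{k+1}}_\lambda\,T^{h-1}v_k+\epsilon_k & \text{in $h\lambda$-PI}.
\end{cases}
\end{equation}

\section{A Potential for Value-Policy Pairs}

The entire analysis concerns the following quantity.

\begin{defn}
The potential of a value function $v$ and a policy $\pi$ is
\[
\Phi(v,\pi)=\max(v^*-v)+\frac{\max(v-T^\pi v)}{1-\gamma}.
\]
\end{defn}

The first term measures how far $v$ falls below $v^*$, and the second accounts for how much $v$ may overestimate $v^\pi$. When the evaluation is exact, the second term vanishes and the potential is the loss of the policy:
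\begin{equation}\label{eq:loss}
\Phi(v^\pi,\pi)=\|v^*-v^\pi\|_\infty .
\end{equation}

We need one lemma for each stage of PI. The first says that evaluation, partial or exact, cannot increase the potential (the proof is in Appendix~\ref{app:evaluation}).

\begin{lemma}\label{lem:evaluation}
Let $v$ and $\pi$ be arbitrary, $m\ge1$ and $\lambda\in[0,1]$. If $w$ is any one of $(T^\pi)^mv$, $T^\pi_\lambda v$ and $v^\pi$, then
\[
\Phi(w,\pi)\le\Phi(T^\pi v,\pi)\le\Phi(v,\pi).
\]
\end{lemma}

The second says that the search contracts the potential by $\gamma^h$, up to the errors in its leaves and in its choice of policy (the proof is in Appendix~\ref{app:search}).

\begin{lemma}\label{lem:search}
Let $\|v-w\|_\infty\le\epsilon$ and $T^{\pi'}T^{h-1}v\ge T^hv-\delta$, for scalars $\epsilon,\delta\ge0$. Then, for every policy $\pi$,
\[
\Phi(T^{\pi'}T^{h-1}v,\pi')\le\gamma^h\,\Phi(w,\pi)+\frac{2\gamma^h\epsilon+\delta}{1-\gamma}.
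\]
\end{lemma}

Neither lemma makes an assumption on the sign of a Bellman residual. Hence, both apply to the iterates as they are.

\section{Track the Potential at the Root}

We can now prove the performance bound. Since $\gamma^{h-1}\le1$, deleting this factor from the first term below gives exactly the statement of \citet[Theorem~4]{efroni2019}.

\begin{theorem}\label{thm:main}
Run $hm$-PI or $h\lambda$-PI from any $v_0$, with integers $h,m\ge1$ and $\lambda\in[0,1]$. Suppose that $\|\epsilon_k\|_\infty\le\epsilon$ and $\|\delta_k\|_\infty\le\delta$ for all $k$, and set
\[
\Delta_0=\max\left\{0,\ \frac{\max\left(T^{h-1}v_0-T^{\pi_1}T^{h-1}v_0\right)}{\gamma^{h-1}(1-\gamma)}\right\}.
\]
Then, for every $k\ge0$,
\[
\|v^*-v^{\pi_{k+1}}\|_\infty\le\gamma^{h-1}\gamma^{kh}\,\|v^*-(v_0-\Delta_0)\|_\infty
+\frac{(2\gamma^h\epsilon+\delta)(1-\gamma^{kh})}{(1-\gamma)(1-\gamma^h)}.
\]
In particular, $\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{2\gamma^h\epsilon+\delta}{(1-\gamma)(1-\gamma^h)}$.
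\end{theorem}

\begin{proof}
Let $\phi_k=\Phi(T^{\pi_{k+1}}T^{h-1}v_k,\pi_{k+1})$ be the potential at the root of the $k$-th search. Apply Lemma~\ref{lem:evaluation} to $T^{h-1}v_k$ and $\pi_{k+1}$. By \eqref{eq:loss} and \eqref{eq:update}, for either algorithm,
\begin{equation}\label{eq:root}
\|v^*-v^{\pi_{k+1}}\|_\infty\le\phi_k
\qquad\text{and}\qquad
\Phi(v_{k+1}-\epsilon_k,\pi_{k+1})\le\phi_k .
\end{equation}
By \eqref{eq:greedy}, Lemma~\ref{lem:search} applies with $v=v_{k+1}$, $w=v_{k+1}-\epsilon_k$, $\pi=\pi_{k+1}$ and $\pi'=\pi_{k+2}$. Thus,
\begin{equation}\label{eq:recursion}
\phi_{k+1}\le\gamma^h\phi_k+\frac{2\gamma^h\epsilon+\delta}{1-\gamma}.
\end{equation}
The recursion starts from
\[
\phi_0\le\Phi(T^{h-1}v_0,\pi_1)
\le\gamma^{h-1}\max(v^*-v_0)+\gamma^{h-1}\Delta_0
\le\gamma^{h-1}\|v^*-(v_0-\Delta_0)\|_\infty .
\]
Here, the first relation is Lemma~\ref{lem:evaluation}, and the second uses $v^*=T^{h-1}v^*$, \eqref{eq:contraction} and the definition of $\Delta_0$. Unrolling \eqref{eq:recursion} gives
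\[
\phi_k\le\gamma^{kh}\phi_0+\frac{2\gamma^h\epsilon+\delta}{1-\gamma}\cdot\frac{1-\gamma^{kh}}{1-\gamma^h}.
\]
Together with \eqref{eq:root}, this is the first claim. The second follows as $k\to\infty$.
\end{proof}

The proof also shows why the search byproducts are useful. Lemma~\ref{lem:search} controls the potential at the root, and Lemma~\ref{lem:evaluation} preserves this control when the evaluation continues from the root. An evaluation that restarts from $v_k$ need not pass through the root value when $h>1$.

\begin{remark}
The argument treats each iteration separately, so the type of return, $m$ and $\lambda$ may change with $k$. Also, $\Phi(w+c,\pi)=\Phi(w,\pi)$ for every scalar $c$, so we may center $\epsilon_k$ before applying Lemma~\ref{lem:search}. The numerator in \eqref{eq:recursion} can therefore be replaced by $\gamma^h(\max\epsilon_k-\min\epsilon_k)+\|\delta_{k+2}\|_\infty$.
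\end{remark}

\section{Relation to Existing Work}\label{sec:related}

Two earlier techniques give bounds of this form. The first is that of \citet{efroni2019}, to whom the algorithms and the theorem are due; theirs is the only earlier proof we know of the full statement. Following \citet{efroni2018}, they construct a process with shifted noise and argue that it generates the same policies. Their Lemma~6 establishes two invariants of this process by induction, once for each algorithm, with the help of their Lemmas~1, 5 and~7. A vector recursion for the distance to $v^*$ then completes the argument.\footnote{Their last step uses the second invariant to bound $v^{\pi_{k+1}}$ from below by the preceding noise-free return of the shifted process. This can fail if $\delta>0$. Take one state, two actions with rewards $0$ and $-\delta$, $v_0=0$ and $\epsilon=0$. If $\pi_1$ picks the first action and $\pi_2$ the second, the first return is $0$ while $v^{\pi_2}=-\delta/(1-\gamma)$. Our proof does not use that step, and shows that their theorem is correct as stated.} Our proof has no auxiliary process and no invariant to maintain, and one recursion serves both algorithms. The shifting technique remains in use, e.g., for policy mirror descent \citep{liu2025}.

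The second technique, for $h=1$, is that of \citet{thiery2010} and \citet{scherrer2012}. It follows three coupled sequences: the Bellman residual, the distance from the return to $v^*$, and the distance from the return to the value of the policy. The residual recursion is solved first and then substituted into the other two. \citet[Section~2.5.2]{bertsekas2018} carries this out with largest entries of vectors and inequality \eqref{eq:contraction}, a device we also use. The potential merges the first two sequences, and \eqref{eq:loss} removes the third. As a result, the residual is never bounded on its own along the run, and no coefficient depending on $m$ or $\lambda$ appears. On the other hand, the component-wise analysis of \citet{scherrer2012} yields weighted $L_p$ bounds, which ours does not.

Next, we discuss the origins of the potential. It is the largest gap between $v^*$ and the vector $v-\max(v-T^\pi v)/(1-\gamma)$, a classical lower bound on $v^\pi$ \citep{macqueen1966,porteus1971}. The second inequality of Lemma~\ref{lem:evaluation} is a scalar form of the known fact that such bounds improve under successive approximation. The same correction underlies the shift $\Delta_0$ of \citet{efroni2019}. The closest potential we know of is that of \citet{chen2026}, for regularized policy mirror descent with one-step updates. It combines an averaged optimality gap, a scaled one-sided residual and a Bregman divergence, and is accompanied by a separate lemma on the decay of the residual. That potential recursion is stated for exact updates, without lookahead or multi-step returns. What we add is that $\Phi$ alone, through Lemmas~\ref{lem:evaluation} and~\ref{lem:search}, handles lookahead, both returns and both sources of noise, with no loss in the constants.

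Lastly, \citet{winnicki2021} study lookahead with $m$-returns under linear function approximation, and count the truncation of the return as an evaluation error. Their bound therefore contains a term of order $\gamma^m$ that persists without noise, and it does not imply Theorem~\ref{thm:main}.

\section{Summary and Future Work}

We derived the performance bound of $hm$-PI and $h\lambda$-PI from one potential, which evaluation does not increase and which the search contracts by $\gamma^h$. This makes $h$-greedy consistency unnecessary for the bound, and slightly sharpens its transient term.

Our argument, like the theorem, measures errors at the worst state. It would be useful to find an equally short argument for errors measured in a weighted $L_p$ norm, or for a search that is run from only some of the states at each iteration.

\appendix

\section{Proof of Lemma~\ref{lem:evaluation}}\label{app:evaluation}

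Let $b=\max(v-T^\pi v)$. Subadditivity gives $\max(v^*-T^\pi v)\le\max(v^*-v)+b$, and \eqref{eq:contraction} gives $\max(T^\pi v-T^\pi T^\pi v)\le\gamma b$. Hence,
\[
\Phi(T^\pi v,\pi)\le\max(v^*-v)+b+\frac{\gamma b}{1-\gamma}=\Phi(v,\pi).
\]
Since this holds for every $v$, all the vectors $(T^\pi)^nv$ with $n\ge1$ lie in the set
\[
\{w:\Phi(w,\pi)\le\Phi(T^\pi v,\pi)\}.
\]
This set is closed and convex, because $\Phi(\cdot,\pi)$ is a sum of two maxima of finitely many affine functions. So it also contains their limit $v^\pi$ and, by \eqref{eq:lambda}, the return $T^\pi_\lambda v$. \qed

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Let $u=T^{h-1}v$ and $y=T^{\pi'}u$. From $w-\epsilon\le v\le w+\epsilon$ and the assumption on $\pi'$,
\begin{equation}\label{eq:sandwich}
u\le T^{h-1}w+\gamma^{h-1}\epsilon,\qquad y\ge T^hw-\gamma^h\epsilon-\delta .
\end{equation}
Since $v^*=T^hv^*$, the bound on $y$ and $h$ applications of \eqref{eq:contraction} give
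\begin{equation}\label{eq:gap}
\max(v^*-y)\le\gamma^h\max(v^*-w)+\gamma^h\epsilon+\delta .
\end{equation}
For the residual,
\begin{align}
\max(y-T^{\pi'}y)&\le\gamma\max(u-y)\nonumber\\
&\le\gamma\max(T^{h-1}w-T^{h-1}Tw)+(1+\gamma)\gamma^h\epsilon+\gamma\delta\nonumber\\
&\le\gamma^h\max(w-T^\pi w)+(1+\gamma)\gamma^h\epsilon+\gamma\delta .\label{eq:residual}
\end{align}
The first relation is \eqref{eq:contraction} for $T^{\pi'}$, and the second is \eqref{eq:sandwich}. The third uses \eqref{eq:contraction} $h-1$ times, and then $Tw\ge T^\pi w$. Dividing \eqref{eq:residual} by $1-\gamma$ and adding \eqref{eq:gap} gives
$\Phi(y,\pi')\le\gamma^h\Phi(w,\pi)+\frac{2\gamma^h\epsilon+\delta}{1-\gamma}$. \qed

\end{document}
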